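\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
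\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}
\title{Block Leverage Score Sampling without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block sampling compresses a tall matrix by keeping a few groups of its rows. Gradient coding places such groups on servers, and the fastest servers determine which groups are kept. Charalambides, Pilanci and Hero connected the two, and stated that $O(\frac d\tau\log(d/\delta)/\epsilon^2)$ blocks of $\tau$ rows give a $(1\pm\epsilon)$ embedding of a $d$-dimensional subspace with probability $1-\delta$. This count fails for arbitrary blocks. In this paper we construct blocks, from rescaled copies of the rows and with constant storage overhead, for which it holds with $\log(d/\delta)$ replaced by $1+\min\{1,d/\tau\}\log(d/\delta)$. Once $\tau\geqslant d\log(d/\delta)$, randomly chosen blocks with $O(d/\epsilon^2)$ rows in total therefore suffice, as in deterministic spectral sparsification. We also prove a lower bound for every distribution on weighted blocks. For small $\epsilon,\delta$ and $\tau\leqslant d^2/36$, our count is optimal up to a constant, except in the window $d/\log d<\tau<d\log d$, where it is optimal up to $O((\log\log d)^2)$. The same blocks tolerate a constant fraction of adversarial stragglers with $O(d/\epsilon)$ rows per server, given enough servers.
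\end{abstract}

\begin{IEEEkeywords}
Subspace Embeddings, Block Sampling, Leverage Scores, Discrepancy, Coded Computing, Stragglers.
\end{IEEEkeywords}

\section{Introduction}

This work uses discrepancy theory to design the data blocks of a distributed sketching scheme. The task is $\ell_2$-subspace embedding by block sampling, and the motivating application is gradient coding (GC) \cite{TLDK17}, in which some servers, called \emph{stragglers}, fail to respond in time.

A sketch of $\Ab\in\R^{N\times d}$ is a shorter matrix $\Sb\Ab$ with $\|\Sb\Ab x\|_2^2=(1\pm\epsilon)\|\Ab x\|_2^2$ for all $x$. There are two standard ways of forming one from rescaled rows of $\Ab$. Independent sampling by leverage scores takes $O(d\log d/\epsilon^2)$ rows \cite{SS11}. Selecting all the rows jointly takes $O(d/\epsilon^2)$ \cite{BSS12}. A network with stragglers is in an intermediate position. The rows stored on each server may be chosen with care, but there is no control over which servers respond.

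Charalambides, Pilanci and Hero \cite{CPH23} model this by sampling \emph{blocks} of $\tau$ rows. Their main theorem \cite[Theorem 1]{CPH23} states that
\begin{equation}\label{old}
 q=\Theta\Big(\frac{\kappa\log(2d/\delta)}{\epsilon^2}\Big),\qquad\text{where }\ \kappa:=\frac{d}{\beta\tau},
\end{equation}
sampled blocks give an embedding with probability $1-\delta$. Here $\beta\in(0,1]$ is the accuracy of the estimated scores. As we show in Subsection \ref{embsec}, the factor $1/\tau$ cannot hold for an arbitrary partition of the rows, so the blocks have to be designed. Even then, \eqref{old} asks for as many rows as ordinary leverage score sampling does.

We show that well-designed blocks do better. Our count is
\begin{equation}\label{new}
 q=O(\Gamma/\epsilon^2),\qquad\text{where }\ \Gamma:=\kappa+\min\{\kappa,\kappa^2\}\cdot\log(2d/\delta).
\end{equation}
For $\kappa\leqslant1$ this saves a factor of order $\min\{1/\kappa,\log(2d/\delta)\}$ over \eqref{old}. Such block sizes are natural for tall matrices, where each server holds many more than $d$ rows.

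The idea is to make the errors of different blocks cancel. We replicate the rows according to their leverage scores. Pairs of blocks then repeatedly exchange rows, with a vector balancing algorithm deciding the exchanges and an expander graph deciding the pairs. The error created in one round is controlled by a Gaussian matrix with small covariance, whose norm carries the logarithm only in a second-order term. The expander makes the contributions of earlier rounds decay geometrically, whichever blocks are eventually sampled.

The paper makes the following contributions:
\begin{enumerate}
\item a construction of blocks attaining \eqref{new}, which does not depend on $q$, $\epsilon$ or $\delta$ (Theorem \ref{main}),
\item a Khintchine-type inequality for every linear combination of the block errors (Theorem \ref{khin}),
\item a lower bound for all distributions on weighted blocks, which matches \eqref{new} outside a polylogarithmic window of block sizes, and within $O((\log\log d)^2)$ inside it (Theorem \ref{lower}),
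\item an embedding guarantee against adversarial stragglers, a case left for future work in \cite{CPH23} (Corollary \ref{adv}).
\end{enumerate}

Subsections \ref{rel1} and \ref{rel2} discuss earlier work, and Section \ref{back} fixes notation. Section \ref{mainsec} presents the construction, its guarantees, the lower bound and the application to GC. Section \ref{concl} lists open questions. The longer proofs are in the two appendices.

\subsection{Related Work on Block Sampling}\label{rel1}

Block versions of leverage scores appear in \cite{XYRRM16,OJXE18}. For a given partition, sampling by these scores takes $O(d\log d/\epsilon^2)$ blocks. Sampling by the squared spectral norms of the blocks $\Ub_i$ of an orthonormal basis replaces the leading $d$ by $\sum_i\|\Ub_i\|_2^2$. Basu, Kothari, Liu and Meka \cite{BKLM25} build an instance-specific theory on this bound. The sum is always at least $\max\{1,d/\tau\}$, so the bound never goes below \eqref{old}. Choosing the partition in order to speed up iterative solvers was studied by Needell and Tropp \cite{NT14} and by Needell and Ward \cite{NW16}.

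\subsection{Related Work on Discrepancy}\label{rel2}

The closest benchmark comes from the Kadison--Singer theorem of Marcus, Spielman and Srivastava \cite{MSS15}, which now has polynomial-time versions \cite{EJ26,JSS26}. For $\kappa>1$, a Kadison--Singer partition and the matrix Chernoff bound give \eqref{old}. This combination is routine, and we use it in that range. For $\kappa\leqslant1$, such partitions have error $O(\sqrt\kappa)$ in each block, and matrix concentration again gives \eqref{old}. The logarithm remains, since bounds on individual errors do not say how those errors add up. Ercan \cite{Erc26} constructs unbiased random sparsifiers with $O(d/\epsilon^2)$ terms. There, as in \cite{BSS12}, the whole sample is chosen jointly. Table \ref{tab} compares the bounds.

Several ingredients of our upper bound are borrowed. We use the Gram--Schmidt walk \cite{BDGL19} on vectors extended by identity coordinates, as in \cite{HSSZ24}. Repeated subgaussian halving is used for quadrature in \cite{DM21,BJ25}. Suppressing the large covariance directions of a Gaussian matrix, in order to apply the inequalities of \cite{BBvH23}, is an idea of Bansal, Jiang and Meka \cite{BJM23}; see \cite{Ana26} for a use of those inequalities in sparsification. The sharper form of Gaussian bound that we need is due to Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW26}. Averaging along a cycle of matchings is standard in load balancing \cite{RSW98}. To our knowledge, the guarantee for all combinations of blocks, the count \eqref{new} and the lower bound are new.

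\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Method} & \textbf{Rows in the sketch} & \textbf{Selection}\\ \hline\hline
Leverage score sampling \cite{SS11} & $d\log d/\epsilon^2$ & random rows\\ \hline
Block leverage scores, arbitrary partition & $\tau d\log d/\epsilon^2$ & random blocks\\ \hline
Count stated in \cite{CPH23}; Kadison--Singer blocks & $d\log d/\epsilon^2$ & random blocks\\ \hline
Linear-size sparsifiers \cite{BSS12,Erc26} & $d/\epsilon^2$ & all rows jointly\\ \hline
\emph{Theorem \ref{main}} & $d\,(1+\min\{1,d/\tau\}\log d)/\epsilon^2$ & random blocks\\ \hline
\end{tabular}
\caption{Sketch sizes up to constants and rounding, for $\beta=1$ and constant $\delta$.}\label{tab}
\end{table}

\section{Notation and Background}\label{back}

Let $\N_n=\{1,\ldots,n\}$. We write $\eb_j$ for the standard basis vectors and $\one$ for the all-ones vector. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a random matrix or scalar, $\|\Xb\|_{L_p}=(\E\|\Xb\|_2^p)^{1/p}$. Logarithms are natural. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

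\subsection{Leverage Scores}

Let $\Ab\in\R^{N\times d}$ have rank $d$, and let the columns of $\Ub\in\R^{N\times d}$ be an orthonormal basis of its range. The normalized leverage score of row $j$ is $\pi_j=\|\Ub^\top\eb_j\|_2^2/d$. The score of a block is the sum of the scores of its rows. We are given a probability vector $\tilde\pi$ with $\tilde\pi_j\geqslant\beta\pi_j$ for all $j$.

\subsection{Subspace Embedding}\label{embsec}

The \emph{error} of a sketching matrix $\Sb$ is $\|\Ib_d-\Ub^\top\Sb^\top\Sb\Ub\|_2$. Our goal is the embedding condition
\begin{equation}\label{emb}
 \Pr\big[\|\Ib_d-\Ub^\top\Sb^\top\Sb\Ub\|_2\leqslant\epsilon\big]\geqslant1-\delta .
\end{equation}
If block $a\in\N_d$ consists of $\tau$ copies of $\eb_a^\top$, then all $d$ blocks are needed. This contradicts \eqref{old} for large $\tau$. The tail bound in \cite[Appendix A]{CPH23} in fact gives the count without the factor $1/\tau$. Permuting the rows does not repair this, which is why we also replicate and rescale them.

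\begin{Prop}
For all $d$ and $\tau$ there is a matrix such that, for every partition of its rows into blocks of size $\tau$, any sketch made of fewer than $d$ rescaled blocks has error greater than $1/2$.
\end{Prop}
\begin{proof}
Let $L=4d\tau$, and let $\Ub$ have $L^a$ rows equal to $L^{-a/2}\eb_a^\top$ for each $a\in\N_d$. The \emph{type} of a block is the smallest $a$ occurring in it. If the error is at most $1/2$, a block of type $a$ has squared scaling at most $\frac32L^a$. It thus adds at most $3\tau/(2L)$ to each diagonal entry of $\Ub^\top\Sb^\top\Sb\Ub$ other than the $a^{th}$. With fewer than $d$ blocks some type is absent, and its diagonal entry is at most $3/8$, a contradiction.
\end{proof}

\subsection{Partitions, Signings and Expanders}

\begin{Fact}[{\cite[Corollary 1.5]{MSS15}}]\label{ks}
If $\sum_ju_ju_j^\top=\Ib_d$ and $\|u_j\|_2^2\leqslant\alpha$ for all $j$, then for every $k$ the vectors can be divided into $k$ parts so that $\|\sum u_ju_j^\top\|_2\leqslant(k^{-1/2}+\sqrt\alpha)^2$ over each part.
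\end{Fact}

\begin{Fact}[Gram--Schmidt walk \cite{BDGL19}, with the constant of \cite{HSSZ24}]\label{gsw}
Given vectors $v_1,\ldots,v_\tau$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm returns $z\in\{\pm1\}^\tau$ such that $\E\exp\langle\theta,\sum_kz_kv_k\rangle\leqslant\exp(\|\theta\|_2^2/2)$ for all $\theta$.
\end{Fact}

\begin{Fact}[\cite{MSS18,Coh16}]\label{ram}
For every even $K$, one can find in polynomial time perfect matchings $M_0,M_1,M_2$ of $\N_K$ whose union, as a multigraph, has second largest adjacency eigenvalue at most $2\sqrt2$.
\end{Fact}

\section{Block Sampling from Discrepancy}\label{mainsec}

We first construct the blocks and state their guarantees. We then show that little further improvement is possible, and apply the construction to GC.

\subsection{Balanced Block Sampling}\label{upsec}

Algorithm \ref{alg} returns matrices $\Bb_1,\ldots,\Bb_K\in\R^{\tau\times N}$ with at most one nonzero entry per row. Block $i$ is $\Bb_i\Ab$. The smallest admissible $K$ stores fewer than $4N+2\tau$ rows in total, and any larger even $K$ may be used. For $\kappa\leqslant1$ the algorithm takes a number of real arithmetic operations polynomial in $K\tau$.

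\begin{algorithm}[h]
\caption{Balanced Blocks}\label{alg}
\KwIn{$\Ab$, $\tilde\pi$, $\beta$, $\tau$, and an even integer $K\geqslant4N/\tau$}
\KwOut{$\Bb_1,\ldots,\Bb_K\in\R^{\tau\times N}$}
For each $j\in\N_N$, make $r_j=\lfloor K\tau\tilde\pi_j/4\rfloor+1$ copies of the row $\sqrt{K/r_j}\,\eb_j^\top$\;
Attach to each copy the vector $x=\sqrt{K/r_j}\,\Ub^\top\eb_j$ (a zero row has $x=0$)\;
\eIf{$\kappa>1$}{
 Divide the copies into $K/2$ parts by Fact \ref{ks}, applied to the vectors $x/\sqrt K$\;
 Cut each part into as few pieces of at most $\tau$ rows as possible\;
 Pad with zero rows to get $K$ blocks of $\tau$ rows, and number them in uniformly random order\;
}{
 Pad with zero rows, and form $K$ blocks of $\tau$ rows arbitrarily\;
 \For{$t=1$ \KwTo $T:=\lceil420\log(K\tau)\rceil$}{
  \ForEach{edge $\{i,i'\}$ of the matching $M_{t\bmod3}$, independently}{
   Let $x_k,x_k'$ be attached to row $k$ of blocks $i,i'$, and set $\Yb_k=x_kx_k^\top-x_k'x_k'^\top$\;
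   Get $z$ from Fact \ref{gsw}, applied to $\big(\eb_k/\sqrt2,\ \Yb_k/(8\kappa)\big)\in\R^\tau\oplus\R^{d\times d}$, $k\in\N_\tau$\;
   Exchange row $k$ of the two blocks whenever $z_k=-1$\;
  }
 }
}
\end{algorithm}

There are at most $K\tau/4+N\leqslant K\tau/2$ copies, so the first branch produces at most $K/2+K/2$ pieces. The copies satisfy
\begin{equation}\label{basic}
 \frac1K\sum_{i=1}^K\Bb_i^\top\Bb_i=\Ib_N\qquad\text{and}\qquad\|x\|_2^2=\frac{Kd\pi_j}{r_j}\leqslant4\kappa .
\end{equation}
Hence $\|\Yb_k\|_F^2\leqslant32\kappa^2$, and the vectors passed to Fact \ref{gsw} have norm at most $1$.

Given indices $i_1,\ldots,i_q$, the sketching matrix $\Sb$ is obtained by stacking $\Bb_{i_1},\ldots,\Bb_{i_q}$ and dividing by $\sqrt q$. By \eqref{basic}, each block of the expanded matrix has leverage score at most $4/(\beta K)$. Drawing the indices uniformly with replacement is therefore the sampler of \cite[Algorithm 1]{CPH23} on that matrix, with misestimation factor $\beta/4$.

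\begin{Thm}\label{main}
Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and let $\kappa=d/(\beta\tau)$ and $\Gamma=\kappa+\min\{\kappa,\kappa^2\}\log(2d/\delta)$. Let $i_1,\ldots,i_q\in\N_K$ be independent of the output of Algorithm \ref{alg}. Then $\Sb$ satisfies \eqref{emb}, over the randomness of the blocks and the indices, in each of the following cases:
\begin{enumerate}
\item[(a)] the indices are distinct and $q\geqslant C\,\Gamma/\epsilon^2$;
\item[(b)] the indices are drawn uniformly with replacement, $K\geqslant\log(2/\delta)$, and $q\geqslant C\,\Gamma/\epsilon^2+C\sqrt\Gamma\log(2/\delta)/\epsilon$.
\end{enumerate}
\end{Thm}
\begin{proof}
For $\kappa>1$ we apply the matrix Chernoff bound. For $\kappa\leqslant1$ we apply Theorem \ref{khin} below to the multiplicities of the indices. Appendix \ref{appA} gives the details.
\end{proof}

The second term in (b) is of lower order as $\epsilon\to0$, and can be dropped for constant $\delta$. To state the underlying inequality, put
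\[
 \Wb_i=\Ub^\top\Bb_i^\top\Bb_i\Ub=\sum_{x\text{ in block }i}xx^\top\qquad\text{and}\qquad\Db_i=\Wb_i-\Ib_d .
\]
Then $\sum_i\Db_i=0$, and the error of $\Sb$ is $\frac1q\|\sum_{t=1}^q\Db_{i_t}\|_2$.

\begin{Thm}\label{khin}
Let $\kappa\leqslant1$. For every $a\in\R^K$ and $p\geqslant\log(4d)$, the output of Algorithm \ref{alg} satisfies
\[
 \Big\|\sum_{i=1}^Ka_i\Db_i\Big\|_{L_p}\leqslant C\big(\sqrt\kappa+\kappa\sqrt p\big)\,\|a\|_2 .
\]
\end{Thm}
\begin{proof}
Undoing one round averages $a$ along a matching and leaves a subgaussian remainder. We bound the remainders and sum them. The full argument is in Appendix \ref{appA}.
\end{proof}

For slightly larger blocks, a single output of the algorithm serves all $q$, $\epsilon$ and $\delta$. This gives the statement of \cite[Theorem 1]{CPH23} with the dimension removed from the logarithm. Its proof is also in Appendix \ref{appA}.

\begin{Cor}\label{fixed}
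Let $\tau\geqslant(d/\beta)\log(2dK)$. With probability at least $9/10$, the blocks have the following property. For all $\epsilon,\delta\in(0,1)$ and all
\[
 q\geqslant C\,\frac d\tau\cdot\frac{\log(2/\delta)}{\beta\epsilon^2},
\]
sampling $q$ blocks uniformly with replacement satisfies \eqref{emb}, over the randomness of the sampling alone.
\end{Cor}

\subsection{Optimality}\label{lowsec}

A \emph{$\tau$-row scheme} for $\Ab$ is any probability distribution on vectors $w\in\R_{\geqslant0}^N$ with at most $\tau$ nonzero entries. Its sketch has $\Sb^\top\Sb=\frac1q\sum_{t=1}^q\diag(w_t)$, for independent draws $w_1,\ldots,w_q$. This covers every partition with every importance sampling distribution. It also allows overlapping blocks, separate weights for the rows of a block, bias, and dependence on $q$, $\epsilon$ and $\delta$.

\begin{Thm}\label{lower}
Let $1\leqslant\tau\leqslant d^2/36$, $\kappa=d/\tau$ and $0<\delta\leqslant1/225$. There is a full-rank matrix with $d$ columns such that, for $0<\epsilon\leqslant c\min\{1,\kappa\}/\log^3d$, every $\tau$-row scheme satisfying \eqref{emb} has
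\[
 q\geqslant\frac{c}{\epsilon^2}\bigg(\kappa+\min\{\kappa,\kappa^2\}\Big(\log\frac1\delta+\frac{\log d}{h}\Big)\bigg).
\]
Here $h=(\log\log d)^2$ if $d/\log d<\tau<d\log d$, and $h=1$ otherwise.
\end{Thm}
\begin{proof}
The incidence matrix of a regular graph gives the first two terms. For the third we use a random sparse matrix. Under any scheme, the entries of its sampled Gram matrix fluctuate in $d^{\Omega(1)}$ well-separated ways, and Sudakov minoration applies. The full argument is in Appendix \ref{appB}.
\end{proof}

Theorem \ref{main} gives a $\tau$-row scheme with $q=\lceil C\Gamma/\epsilon^2\rceil$. Take $\beta=1$ and $K\geqslant q^2/\delta$, so that independent indices are distinct except with probability $\delta/2$. Then apply (a) with $\delta/2$, and fix the best output of the algorithm. In the range of Theorem \ref{lower}, the worst-case number of blocks is thus $\Theta(\Gamma/\epsilon^2)$ whenever $\tau\leqslant d/\log d$, or $\tau\geqslant d\log d$, or $\delta\leqslant1/d$.

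A restriction $\tau=O(d^2)$ is necessary. By Carath\'eodory's theorem, one weighted block of $d(d+1)/2$ rows can have zero error.

\subsection{GC with Balanced Blocks}

To minimize $\|\Ab y-b\|_2^2$ on $K$ servers, give $(\Bb_i\Ab,\Bb_ib)$ to server $i$. At the iterate $y$ it returns $2\Ab^\top\Bb_i^\top\Bb_i(\Ab y-b)$. As in \cite{CPH23}, the average of the first $q$ responses is the gradient of $\|\Sb(\Ab y-b)\|_2^2$, and no decoding is needed. By \eqref{basic} this gradient is unbiased when the responding set is uniformly random. Responding servers are distinct, so Theorem \ref{main}(a) covers every straggler pattern that is independent of the blocks, including persistent stragglers. The stragglers may even be chosen after the blocks are seen.

\begin{Cor}\label{adv}
Let $\kappa\leqslant1$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, simultaneously for every $q$ and every set of $q$ distinct blocks, the error is at most
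\[
 C\sqrt{\kappa/q}+C\kappa\sqrt{\log(eK/q)+\log(2d/\delta)/q}.
\]
\end{Cor}
\begin{proof}
Apply Theorem \ref{khin} to the indicator vector of the set, with $p=\log(2d/\delta)+q\log(2eK/q)$. By Markov's inequality, the error exceeds $e$ times its $L_p$ bound with probability at most $e^{-p}\leqslant\delta2^{-q}/\binom Kq$. Sum over all sets.
\end{proof}

Take $\beta=1$ and $K\geqslant\max\{1/\epsilon,\log(2d/\delta)\}$. Then $\tau=O(d/\epsilon)$ rows per server give error $\epsilon$ after the loss of any half of the servers. Making each block an embedding on its own would use $O(d/\epsilon^2)$ rows. The order $d/\epsilon$ cannot be improved, as we prove in Appendix \ref{appB}.

\begin{Prop}\label{advlow}
Let $\epsilon\leqslant1/4$ and $\tau<\min\{d/(48\epsilon),d^2/36\}$. There is a matrix with $d$ columns such that, for any assignment of at most $\tau$ rows to each of $K$ servers, one can remove at most $K/4$ servers so that every reweighting of the remaining rows has error greater than $\epsilon$.
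\end{Prop}

\subsection{Synopsis}

Fix a small constant $\delta$, and let $\epsilon$ be small. In the worst case, independent blocks need $\Theta(d\log d/\epsilon^2)$ rows in total while $\tau\leqslant d/\log d$. They need $\Theta(d/\epsilon^2)$ rows for $d\log d\leqslant\tau\leqslant d^2/36$. In between, the oversampling factor is $1+\min\{1,d/\tau\}\log d$, up to $O((\log\log d)^2)$.

\section{Conclusion and Future Work}\label{concl}

We have shown that suitably balanced blocks of about $d\log d$ rows remove the logarithm from leverage score sampling, and that much smaller blocks cannot. Three questions remain. The first is to close the $(\log\log d)^2$ gap. The second is to find the optimal count when $\epsilon$ is above the range of Theorem \ref{lower}. The third concerns preprocessing: Algorithm \ref{alg} uses $\Ub$ and costs more than one least squares solve, so it suits matrices that are queried many times. A nearly linear-time construction would widen its use.

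\appendices

\section{Proofs of Subsection \ref{upsec}}\label{appA}

We recall three probability inequalities, prove three lemmas, and deduce Theorem \ref{khin}, Theorem \ref{main} and Corollary \ref{fixed}.

\begin{Fact}[Matrix Chernoff \cite{Tro12,Tro11}]\label{chern}
Let $\Xb$ be a sum of positive semidefinite $d\times d$ matrices of norm at most $L$, which are independent or are drawn uniformly without replacement from a finite list. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\E\Xb$. Then, for $\eta>0$ and $\eta\in(0,1)$ respectively,
\[
 \Pr[\lambda_{\max}(\Xb)\geqslant(1+\eta)\mu_+]\leqslant d\Big(\frac{e^\eta}{(1+\eta)^{1+\eta}}\Big)^{\mu_+/L},\qquad
 \Pr[\lambda_{\min}(\Xb)\leqslant(1-\eta)\mu_-]\leqslant de^{-\eta^2\mu_-/(2L)}.
\]
\end{Fact}

\begin{Fact}[Talagrand's comparison theorem; see {\cite[Sections 8.5--8.6]{Ver18}}]\label{comp}
Let $X$ be a random vector and $G$ a centered Gaussian vector, with $\E e^{\langle X,\theta\rangle}\leqslant\exp(2\E\langle G,\theta\rangle^2)$ for all $\theta$. For every bounded set $V$ and $p\geqslant1$,
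\[
 \Big\|\sup_{\theta\in V}|\langle X,\theta\rangle|\Big\|_{L_p}\leqslant C\,\E\sup_{\theta\in V}|\langle G,\theta\rangle|+C\sqrt p\,\sup_{\theta\in V}\big(\E\langle G,\theta\rangle^2\big)^{1/2}.
\]
\end{Fact}

\begin{Fact}[Bousquet \cite{Bou02}]\label{bous}
Let $Z=\sup_f\sum_{t=1}^qf(i_t)$, where the $i_t$ are i.i.d. and $f$ ranges over a countable family of mean-zero functions with $|f|\leqslant1$ and variance at most $s^2$. For $\ell>0$, we have $Z\leqslant2\E Z+\sqrt{2qs^2\ell}+2\ell$ with probability at least $1-e^{-\ell}$.
\end{Fact}

The first lemma is a strengthened noncommutative Khintchine inequality, of the kind proved with Fock space operators in \cite{BKNPW26}. We claim no credit for it, and prove the form we use for completeness.

\begin{Lemma}\label{gauss}
Let $\Gb$ be a centered Gaussian symmetric $d\times d$ matrix, with $\|\E\Gb^2\|_2\leqslant\sigma^2$ and $\E\langle\Gb,\Theta\rangle^2\leqslant v^2\|\Theta\|_F^2$ for all symmetric $\Theta$. Then $\E\|\Gb\|_2\leqslant C\big(\sigma+v\sqrt{\log(4d)}\big)$.
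\end{Lemma}
\begin{proof}
Write $\Gb=\sum_kg_k\Fb_k$, with symmetric $\Fb_k$ and independent standard Gaussians $g_k$. By duality, $\|\sum_k\alpha_k\Fb_k\|_F\leqslant v\|\alpha\|_2$ for all $\alpha$. Give the $\R^d$-valued polynomials in $g$ the Hilbert norm $\|f\|^2=\E\|f(g)\|_2^2$. The adjoint of $\partial_k$ is $\partial_k^*=g_k-\partial_k$. Multiplication by $\Gb$ is therefore $\Cc+\Cc^*$, where $\Cc=\sum_k\Fb_k\partial_k^*$. Since $\partial_k\partial_l^*-\partial_l^*\partial_k$ is the identity for $k=l$ and zero otherwise,
\[
 \|\Cc f\|^2=\sum_k\|\Fb_kf\|^2+\sum_{k,l}\langle\Fb_k\partial_lf,\Fb_l\partial_kf\rangle .
\]
The first sum is at most $\sigma^2\|f\|^2$. For the second, put $Z_{abc}=\sum_k(\Fb_k)_{ab}\,\partial_kf_c$. That sum equals
\[
 \E\sum_{a,b,c}Z_{abc}Z_{acb}\leqslant\E\sum_{a,b,c}Z_{abc}^2\leqslant v^2\sum_k\|\partial_kf\|^2 .
\]
If $\deg f\leqslant n$, the Hermite expansion gives $\sum_k\|\partial_kf\|^2\leqslant n\|f\|^2$, so $\|\Cc f\|\leqslant\sqrt{\sigma^2+nv^2}\,\|f\|$. The same bound holds for $\Cc^*f$, because $\|\Cc^*f\|^2=\langle f,\Cc\Cc^*f\rangle$ and $\deg\Cc^*f\leqslant n$. Applying $\Cc+\Cc^*$ $n$ times to each constant polynomial $\eb_a$ gives $\E\tr\Gb^{2n}\leqslant d\,4^n(\sigma^2+nv^2)^n$. Take $n=\lceil\log(4d)\rceil$.
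\end{proof}

Until the end of the proof of Theorem \ref{khin}, assume $\kappa\leqslant1$, fix $p\geqslant\log(4d)$, and put $\gamma=\sqrt\kappa+\kappa\sqrt p$. A superscript $[t]$ refers to the blocks after round $t$. Define
\[
 \omega_t=\sup_{\|a\|_2\leqslant1}\Big\|\sum_ia_i\Db_i^{[t]}\Big\|_{L_p}.
\]
Let $\Pb_t$ be the orthogonal projection of $\R^K$ that averages the two coordinates of each edge used in round $t$. On such an edge $e=\{i,i'\}$, the round preserves $\Wb_i+\Wb_{i'}$ and sets $\Wb_i-\Wb_{i'}=\sum_kz_{e,k}\Yb_{e,k}$. With $h_e=(a_i-a_{i'})/2$, it follows that
\begin{equation}\label{step}
 \sum_ia_i\Db_i^{[t]}=\sum_i(\Pb_ta)_i\Db_i^{[t-1]}+\Xb_t(a),\qquad\Xb_t(a):=\sum_eh_e\sum_kz_{e,k}\Yb_{e,k}.
\end{equation}

\begin{Lemma}\label{round}
For every fixed $a\in\R^K$, we have $\|\Xb_t(a)\|_{L_p}\leqslant C\|a\|_2\big(\gamma+\sqrt{\gamma\,\omega_{t-1}}\big)$.
\end{Lemma}
\begin{proof}
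Condition on the first $t-1$ rounds. Fact \ref{gsw}, tested on $(\sqrt2\theta,8\kappa\Theta)$, gives for each edge $e$
\begin{equation}\label{mgf}
 \E\exp\Big(\sum_kz_{e,k}\big(\theta_k+\langle\Yb_{e,k},\Theta\rangle\big)\Big)\leqslant\exp\big(\|\theta\|_2^2+32\kappa^2\|\Theta\|_F^2\big).
\end{equation}
Let $v=4\kappa\|h\|_2$. On symmetric matrices define the positive semidefinite operator $\Tc\Theta=\sum_{e,k}h_e^2\langle\Yb_{e,k},\Theta\rangle\Yb_{e,k}$. Let $\Tc'$ be obtained from $\Tc$ by lowering every eigenvalue above $v^2$ to $v^2$.

Split a symmetric $\Theta$ as $\Theta_1+\Theta_2$, where $\Theta_2$ is its projection on the eigenspaces with eigenvalue above $v^2$. Apply \eqref{mgf} with $\theta_k=h_e\langle\Yb_{e,k},\Theta_1\rangle$ and the matrix $h_e\Theta_2$. The edges are independent, so
\[
 \E\exp\langle\Xb_t(a),\Theta\rangle\leqslant\exp\big(\langle\Theta_1,\Tc\Theta_1\rangle+2v^2\|\Theta_2\|_F^2\big)\leqslant\exp\big(2\langle\Theta,\Tc'\Theta\rangle\big).
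\]
Let $\Gb$ be a centered Gaussian matrix with covariance $\Tc'$. Adding an independent centered Gaussian matrix with covariance $\Tc-\Tc'$ shows that $\E\Gb^2\preceq\sum_{e,k}h_e^2\Yb_{e,k}^2$. By \eqref{basic},
\[
 (xx^\top-x'x'^\top)^2\preceq2(xx^\top)^2+2(x'x'^\top)^2\preceq8\kappa\,(xx^\top+x'x'^\top).
\]
Therefore
\[
 \|\E\Gb^2\|_2\leqslant\sigma^2:=8\kappa\sum_{e=\{i,i'\}}h_e^2\big(\|\Wb_i^{[t-1]}\|_2+\|\Wb_{i'}^{[t-1]}\|_2\big).
\]
Fact \ref{comp} with $V=\{yy^\top:\|y\|_2=1\}$ and Lemma \ref{gauss} bound the conditional $L_p$ norm of $\Xb_t(a)$ by $C(\sigma+v\sqrt p)$.

We now remove the conditioning. Each $\|\Wb_i^{[t-1]}\|_{L_p}$ is at most $1+\omega_{t-1}$, so $\|\sigma\|_{L_p}^2\leqslant\|\sigma^2\|_{L_p}\leqslant16\kappa\|h\|_2^2(1+\omega_{t-1})$. The claim follows from $\|h\|_2\leqslant\|a\|_2$ and $\kappa\leqslant\gamma$.
\end{proof}

\begin{Lemma}\label{mix}
Let $\lambda=(69/70)^{1/6}$. If $a\perp\one$, then $\|\Pb_{t-s+1}\cdots\Pb_ta\|_2\leqslant2\lambda^s\|a\|_2$ for $0\leqslant s\leqslant t$.
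\end{Lemma}
\begin{proof}
Let $Q_1,Q_2,Q_3$ be the projections of the three matchings, in any order. They preserve $\one^\perp$. Put $a_0=a$ and $a_k=Q_ka_{k-1}$, and let
\[
 \eta=\|a\|_2^2-\|a_3\|_2^2=\sum_{k=1}^3\|a_k-a_{k-1}\|_2^2 .
\]
As $a_k$ lies in the range of $Q_k$, we have $\|a-Q_ka\|_2^2\leqslant\|a-a_k\|_2^2\leqslant k\eta$. The matrix $\sum_k(2Q_k-\Ib_K)$ is the adjacency matrix in Fact \ref{ram}, so
\[
 6\eta\geqslant\sum_ka^\top(\Ib_K-Q_k)a\geqslant\tfrac12(3-2\sqrt2)\|a\|_2^2 .
\]
Thus $\eta\geqslant\|a\|_2^2/70$. Any three consecutive rounds contract by $\lambda^3$, and $\lambda^{3\lfloor s/3\rfloor}\leqslant2\lambda^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{khin}]
Since $\sum_i\Db_i^{[t]}=0$, the supremum defining $\omega_t$ may be restricted to $a\perp\one$. For such $a$,
\[
 \Big\|\sum_ia_i\Db_i^{[0]}\Big\|_2=\Big\|\sum_ia_i\Wb_i^{[0]}\Big\|_2\leqslant K\|a\|_\infty .
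\]
Iterating \eqref{step} and using Lemmas \ref{round} and \ref{mix} gives
\[
 \omega_t\leqslant2K\lambda^t+C\sum_{s=0}^{t-1}\lambda^s\big(\gamma+\sqrt{\gamma\,\omega_{t-1-s}}\big).
\]
Put $b_t=\gamma+K\lambda^t$, and suppose that $\omega_u\leqslant\Lambda b_u$ for all $u<t$, with $\Lambda\geqslant1$. Since $b_{t-1-s}\leqslant\lambda^{-s-1}b_t$ and $\gamma\leqslant b_t$,
\[
 \omega_t\leqslant2b_t+Cb_t\sum_{s\geqslant0}\big(\lambda^s+\sqrt\Lambda\,\lambda^{(s-1)/2}\big)\leqslant C_1\sqrt\Lambda\,b_t
\]
for an absolute constant $C_1\geqslant1$. As $\omega_0\leqslant K\leqslant b_0$, induction with $\Lambda=C_1^2$ gives $\omega_t\leqslant C_1^2b_t$ for all $t$. Finally $\log(1/\lambda)\geqslant1/420$, so $K\lambda^T\leqslant1/\tau\leqslant\kappa\leqslant\gamma$. Hence $\omega_T\leqslant2C_1^2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\kappa>1$. Fact \ref{ks} and \eqref{basic} give $\|\Wb_i\|_2\leqslant(\sqrt2+2\sqrt\kappa)^2\leqslant12\kappa$, and the $\Wb_i$ average to $\Ib_d$. In case (a), the random numbering makes the chosen blocks a uniform sample without replacement. In both cases Fact \ref{chern} bounds the failure probability by $2d\exp(-q\epsilon^2/(36\kappa))\leqslant\delta$.

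Now let $\kappa\leqslant1$. Let $n_i$ be the multiplicity of $i$ among the indices, and put $a_i=n_i-q/K$. The error is $\frac1q\|\sum_ia_i\Db_i\|_2$. Condition on the indices and apply Theorem \ref{khin} with $p=\log(4d/\delta)$. By Markov's inequality, the error is at most $C\sqrt\Gamma\,\|a\|_2/q$ except with probability $\delta/2$.

In case (a) we have $\|a\|_2\leqslant\sqrt q$, which gives the claim. In case (b), $\|a\|_2$ is the supremum of $\sum_ty_{i_t}$ over a countable dense set of unit vectors $y\perp\one$. Each $y_{i_t}$ has mean zero, variance $1/K$ and absolute value at most $1$. Also $\E\|a\|_2^2\leqslant q$. Fact \ref{bous} with $\ell=\log(2/\delta)\leqslant K$ gives $\|a\|_2\leqslant4\sqrt q+2\ell$ except with probability $\delta/2$. The error is then at most $C\sqrt\Gamma\,(q^{-1/2}+\ell/q)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
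Let $p=\log(2dK)\geqslant\log(4d)$, so that $\kappa\leqslant1/p$ and $\kappa\sqrt p\leqslant\sqrt\kappa$. Write $\E'$ for expectation over uniform independent indices and standard Gaussians $g_i$, with the blocks fixed. Consider the following functions of the blocks:
\[
 \|\Db_i\|_2\ \ (i\leqslant K),\qquad\frac1{\sqrt q}\,\E'\Big\|\sum_{t=1}^q\Db_{i_t}\Big\|_2\ \ (q\leqslant K^2),\qquad\frac1{\sqrt K}\,\E'\Big\|\sum_{i=1}^Kg_i\Db_i\Big\|_2 .
\]
By Theorem \ref{khin} and Minkowski's inequality, each has $L_p$ norm at most $C\sqrt\kappa$. For the middle family we use the vector $a$ of the preceding proof. There are at most $2K^2\leqslant e^{2p}$ functions, so their maximum also has $L_p$ norm $O(\sqrt\kappa)$. With probability at least $9/10$ all of them are at most $C\sqrt\kappa$. Fix such blocks.

For $q>K^2$ we have $\E'\max_in_i\leqslant q/K+\sqrt q\leqslant2q/K$. Gaussian symmetrization and the contraction principle give
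\[
 \E'\Big\|\sum_t\Db_{i_t}\Big\|_2\leqslant\sqrt{2\pi}\,\E'\Big\|\sum_i\sqrt{n_i}\,g_i\Db_i\Big\|_2\leqslant C\sqrt{q/K}\;\E'\Big\|\sum_ig_i\Db_i\Big\|_2\leqslant C\sqrt{\kappa q}.
\]
The expected error is therefore at most $C\sqrt{\kappa/q}$ for every $q$. Changing one index changes the error by at most $C\sqrt\kappa/q$. By the bounded differences inequality, the error is at most $C\sqrt{\kappa\log(2/\delta)/q}$ with probability at least $1-\delta$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{appB}

In this appendix $\kappa=d/\tau$, and $\zeta_1,\ldots,\zeta_q$ are independent uniform signs. We use the following results.

\begin{Fact}[Montgomery-Smith \cite{Mon93}]\label{ms}
The partial sums $S_k$ of i.i.d. random vectors in a normed space satisfy $\Pr[\|S_k\|>10u]\leqslant3\Pr[\|S_q\|>u]$ for $k\leqslant q$ and $u>0$.
\end{Fact}

\begin{Fact}[Kahane--Khintchine; see \cite{dlPG99}]\label{kk}
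If $Z=\|\sum_t\zeta_tv_t\|$ for fixed vectors in a normed space, then $\|Z\|_{L_{2p}}\leqslant\sqrt3\,\|Z\|_{L_p}$ for $p\geqslant2$.
\end{Fact}

\begin{Fact}[Sudakov minoration for signs {\cite[Theorem 4.15]{LT91}}]\label{sud}
Let $V\subset\R^q$ be finite, $R=\E\max_{f\in V}|\sum_t\zeta_tf_t|$, and $P\geqslant2$. Then $V$ is covered by at most $P$ translates of $\{y+y':\|y\|_1\leqslant CR,\ \|y'\|_2\leqslant CR/\sqrt{\log P}\}$.
\end{Fact}

It is enough to construct hard matrices $\Ab$ of some rank $d'\leqslant d$. If $\Ub$ is an orthonormal basis of the range of $\Ab$, then $\diag(\Ub,\Ib_{d-d'})$ has full rank $d$, and a scheme for it restricts to a scheme for $\Ub$. Write $\|y\|_\Ub=\|\Ub^\top\diag(y)\Ub\|_2$. Since $\Ab=\Ub(\Ub^\top\Ab)$,
\begin{equation}\label{transfer}
 \|\Ab^\top\diag(y)\Ab\|_2\leqslant\|\Ab\|_2^2\,\|y\|_\Ub .
\end{equation}

\begin{Lemma}\label{freeze}
Suppose that a $\tau$-row scheme satisfies \eqref{emb} with $\delta\leqslant1/225$, and let $p=\log_3(1/(25\delta))\geqslant2$. There are fixed vectors $w_1,\ldots,w_q\geqslant0$, each with at most $\tau$ nonzero entries, such that $\xi_t=w_t-\one$ satisfy
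\[
 \Big\|\sum_t\xi_t\Big\|_\Ub\leqslant\epsilon q\qquad\text{and}\qquad\Big(\E\Big\|\sum_t\zeta_t\xi_t\Big\|_\Ub^p\Big)^{1/p}\leqslant40\epsilon q .
\]
\end{Lemma}
\begin{proof}
Draw the $w_t$ from the scheme and let $Z=\|\sum_t\zeta_t\xi_t\|_\Ub$. Given the signs, the sum is a difference of two sums of at most $q$ i.i.d. terms. Fact \ref{ms} gives $\Pr[Z>20\epsilon q]\leqslant6\delta$. With probability at least $1/2-\delta$, the draws therefore satisfy both the first claim and $\Pr_\zeta[Z>20\epsilon q]\leqslant12\delta$. Fix such draws. Unless $Z$ vanishes identically, the Paley--Zygmund inequality and Fact \ref{kk} give
\[
 \Pr\nolimits_\zeta\big[Z>\tfrac12\|Z\|_{L_p}\big]\geqslant(1-2^{-p})^2\,3^{-p}\geqslant\tfrac9{16}\cdot25\delta>12\delta .
\]
Hence $\|Z\|_{L_p}\leqslant40\epsilon q$.
\end{proof}

\subsection{A Regular Graph}

Let $n=\lfloor d/2\rfloor\geqslant d/3$ and $\rho=\lceil4\tau/n\rceil$. Then $\rho\leqslant n$ and $\rho\leqslant13/\min\{1,\kappa\}$. Take a simple $\rho$-regular bipartite graph on $n+n$ vertices, and let $\Ab$ have the row $(\eb_a+\eb_b)^\top$ for each edge $ab$. Then $N=\rho n\geqslant4\tau$ and $\|\Ab\|_2^2=2\rho$. The coordinates of $y$ occur as separate entries of $\Ab^\top\diag(y)\Ab$, so \eqref{transfer} gives
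\begin{equation}\label{entries}
 \|y\|_\infty\leqslant2\rho\|y\|_\Ub\qquad\text{and}\qquad\|y\|_2\leqslant2\rho\sqrt d\,\|y\|_\Ub .
\end{equation}

\begin{Prop}\label{low1}
Under the hypotheses of Theorem \ref{lower}, this matrix requires $q\geqslant c\,\epsilon^{-2}\big(\kappa+\min\{\kappa,\kappa^2\}\log(1/\delta)\big)$.
\end{Prop}
\begin{proof}
By the hypothesis on $\epsilon$, the product $\rho\epsilon$ is below any prescribed absolute constant. Take the $w_t$ of Lemma \ref{freeze}. By \eqref{entries}, $\sum_tw_{tj}\geqslant q/2$ for every $j$.

At most $q\tau$ pairs $(t,j)$ have $w_{tj}>0$. The sum of $\xi_{tj}$ over these pairs is at least $qN/2-q\tau\geqslant qN/4$. By Cauchy--Schwarz and \eqref{entries},
\[
 \frac{qN^2}{16\tau}\leqslant\sum_t\|\xi_t\|_2^2=\E\Big\|\sum_t\zeta_t\xi_t\Big\|_2^2\leqslant4\rho^2d\,(40\epsilon q)^2 .
\]
Thus $q\epsilon^2\geqslant cn^2/(\tau d)\geqslant c\kappa$.

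Next, some row $j$ has positive weight in exactly $k$ of the $w_t$, with $1\leqslant k\leqslant q\tau/N\leqslant q/4$. Its $k$ corresponding values $\xi_{tj}$ sum to at least $q/4$. By Jensen's inequality, discarding the other terms and averaging these coefficients over permutations can only decrease an $L_p$ norm. Hence
\[
 80\rho\epsilon q\geqslant\Big\|\sum_t\zeta_t\xi_{tj}\Big\|_{L_p}\geqslant\frac q{4k}\Big\|\sum_{t=1}^k\zeta_t\Big\|_{L_p}\geqslant cq\min\big\{1,\sqrt{p/k}\big\},
\]
by the standard moment estimate for a binomial variable. As $\rho\epsilon$ is small, $k\geqslant cp/(\rho\epsilon)^2$. Therefore $q\geqslant kN/\tau\geqslant cpn/(\tau\rho\epsilon^2)\geqslant cp\min\{\kappa,\kappa^2\}/\epsilon^2$. Finally $p\geqslant c\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{advlow}]
In the same matrix, some row is stored on at most $K\tau/N\leqslant K/4$ servers. Remove them. By \eqref{entries}, every reweighting has error at least $1/(2\rho)$. This exceeds $\epsilon$, because $\rho<1+12\tau/d<1+1/(4\epsilon)\leqslant1/(2\epsilon)$.
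\end{proof}

\subsection{A Random Layered Matrix}

Assume that $\tau<d\log d$, that $d$ exceeds a large absolute constant, and that $\epsilon\leqslant\min\{1,\kappa\}/\log^3d$. Let $H=16$ if $\tau\leqslant d/\log d$, and $H=2\lceil2\log\log d\rceil$ otherwise. Put
\[
 n=\Big\lfloor\frac d{2H+2}\Big\rfloor,\quad\rho=\Big\lceil\frac{131^2\tau}n\Big\rceil,\quad m=\rho n,\quad\Delta=\lceil\log^2d\rceil,\quad N=\Delta m,\quad P=\lceil d^{1/4}\rceil .
\]
We have $m/\tau\geqslant131^2$, and also $m/\tau\geqslant(\log d)/35$ when $\tau\leqslant d/\log d$. For large $d$ it follows that
\begin{equation}\label{params}
 (m/\tau)^{H/4-1}\geqslant e^3\Delta,\qquad\rho\leqslant\frac{CH}{\min\{1,\kappa\}},\qquad\Delta\rho\leqslant n,\qquad6\Delta\rho\epsilon\leqslant\tfrac12 .
\end{equation}

Take $H+1$ disjoint \emph{layers} of $n+n$ coordinates each. On layer $0$ fix a simple $\Delta\rho$-regular bipartite graph, and assign its $N$ edges bijectively to the rows $j\in\N_N$. On each other layer fix a simple $\rho$-regular bipartite graph. We call the $Hm$ edges of these latter graphs \emph{positions}. Each row $j$ picks one uniformly random position in each of the layers $1,\ldots,H$, and $\Nc_j$ denotes the set it picks. Row $j$ of $\Ab$ is
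\[
 \sum_{l=0}^Hs_{jl}\,(\eb_{a_{jl}}+\eb_{b_{jl}})^\top ,
\]
where $a_{jl}b_{jl}$ is its edge in layer $l$ and the $s_{jl}$ are uniform signs. All choices are independent. Row $j$ is \emph{heavy} for a set $\Zc$ of positions if $|\Nc_j\cap\Zc|\geqslant H/2$.

\begin{Lemma}\label{layer}
With positive probability, all of the following hold:
\begin{enumerate}
\item[(i)] $\|\Ab\|_2^2\leqslant6\Delta\rho$;
\item[(ii)] each position is picked by at most $2\Delta$ rows;
\item[(iii)] for every partition of the positions into at most $P$ classes, there is a set $\Bc$ of at most $N/2$ rows such that each union of classes $\Zc$ with $|\Zc|\leqslant24H\tau$ has at most $|\Zc|/(24H)$ heavy rows outside $\Bc$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The signs make $\E\Ab^\top\Ab$ block diagonal, with norm $2\Delta\rho$. Each row has squared norm $2H+2$. By Fact \ref{chern} with $1+\eta=e$, (i) fails with probability at most $de^{-\Delta\rho/(H+1)}=o(1)$. By the scalar Chernoff bound, (ii) fails with probability at most $Hm\,e^{-\Delta/3}=o(1)$.

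For (iii), fix a partition, and call a class \emph{large} if it has at least $\sqrt d$ positions. Call $\Zc$ \emph{admissible} if it is a nonempty union of large classes and $|\Zc|\leqslant24H\tau$. For such a set let $s=s(\Zc)=\lceil|\Zc|/(24H)\rceil$, so that $2P\leqslant s\leqslant\tau$. The count $|\Nc_j\cap\Zc|$ is a sum of independent indicators with total mean $|\Zc|/m$. A given row is therefore heavy with probability at most
\[
 \Big(\frac{2e|\Zc|}{Hm}\Big)^{H/2}\leqslant(131s/m)^{H/2}\leqslant(s/m)^{H/4}.
\]
By \eqref{params}, the expected number of $s$-element sets of heavy rows is at most
\[
 \binom Ns(s/m)^{sH/4}\leqslant\big(e\Delta(s/m)^{H/4-1}\big)^s\leqslant e^{-2s}.
\]

A \emph{chain} is a sequence of pairs $(\Zc_u,\Jc_u)$ in which each $\Zc_u$ is admissible, $\Jc_u$ consists of $s(\Zc_u)$ rows heavy for $\Zc_u$, and the $\Jc_u$ are disjoint. Its size is $\sum_u|\Jc_u|$. Distinct rows are independent, so the expected number of chains of size at least $N/4$ is at most
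\[
 e^{-N/4}\sum_{k\geqslant1}\Big(\sum_{\Zc\text{ admissible}}e^{-s(\Zc)}\Big)^k\leqslant e^{-N/4}\sum_{k\geqslant1}(2^Pe^{-2P})^k\leqslant e^{-N/4}.
\]
There are at most $P^{Hm}=e^{o(N)}$ partitions. With probability $1-o(1)$, none of them has such a chain.

Assume this and (ii). Given a partition, take a chain that cannot be extended. Let $\Bc$ consist of its rows, and of all rows that pick a position in a class which is not large. Then $|\Bc|\leqslant N/4+2\Delta P\sqrt d\leqslant N/2$. By maximality, an admissible $\Zc$ has at most $s(\Zc)-1\leqslant|\Zc|/(24H)$ heavy rows outside $\Bc$. Classes which are not large do not affect whether these rows are heavy, so (iii) follows.
\end{proof}

Fix a matrix as in Lemma \ref{layer}. The next lemma shows that the Gram entries of a sparse weighting cannot be nearly constant on the classes, unless most of its weight lies in $\Bc$.

\begin{Lemma}\label{far}
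Take a partition and a set $\Bc$ as in (iii). Let $w\geqslant0$ have at most $\tau$ nonzero entries, and put $f_i=\sum_{j:\,i\in\Nc_j}w_j$ for each position $i$. Let $g$ be a real function on the positions that is constant on each class, and let $E=\max_{|\Jc|\leqslant24H\tau}\sum_{i\in\Jc}|f_i-g_i|$. Then
\[
 \sum_{j\notin\Bc}w_j\leqslant\frac{\|w\|_1}{12}+\frac{5E}H .
\]
\end{Lemma}
\begin{proof}
Replacing $g$ by its positive part does not increase $E$, so assume $g\geqslant0$. Let $\theta_j$ be the $(H/2)^{th}$ largest value of $g$ on $\Nc_j$.

The set $\Jc=\{i:g_i<f_i/2\}$ lies in the support of $f$, so $|\Jc|\leqslant H\tau$. If $w_j>2\theta_j$, then at least $H/2$ positions of $\Nc_j$ belong to $\Jc$. Hence
\[
 \frac H2\sum_{j:\,w_j>2\theta_j}w_j\leqslant\sum_{i\in\Jc}f_i\leqslant2\sum_{i\in\Jc}(f_i-g_i)\leqslant2E .
\]
For the other rows, note that $\theta_j>u$ exactly when $j$ is heavy for $\Zc_u=\{i:g_i>u\}$, which is a union of classes. By (iii) and the sparsity of $w$, at most $\min\{\tau,|\Zc_u|/(24H)\}$ rows outside $\Bc$ have $w_j>0$ and $\theta_j>u$. Thus
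\[
 \sum_{j\notin\Bc:\,w_j\leqslant2\theta_j}w_j\leqslant\frac1{12H}\int_0^\infty\min\{24H\tau,|\Zc_u|\}\,du=\frac1{12H}\max_{|\Jc|\leqslant24H\tau}\sum_{i\in\Jc}g_i\leqslant\frac{\|f\|_1+E}{12H}.
\]
Add the two bounds and use $\|f\|_1=H\|w\|_1$.
\end{proof}

\begin{Prop}\label{low2}
For $\delta\leqslant1/225$, this matrix requires $q\geqslant c\min\{\kappa,\kappa^2\}\log d/(H^2\epsilon^2)$.
\end{Prop}
\begin{proof}
Take the $w_t$ of Lemma \ref{freeze}. The entry of $\Ab^\top\diag(y)\Ab$ at the layer-$0$ edge of row $j$ is $y_j$. Its entry at position $i$ is $\sum_{j:\,i\in\Nc_j}y_j$. The first observation, with \eqref{transfer}, (i) and \eqref{params}, gives
\begin{equation}\label{cover}
 q/2\leqslant\sum_tw_{tj}\leqslant3q/2\qquad\text{for every }j .
\end{equation}
In particular $q\geqslant N/\tau\geqslant\Delta$. Put $f_{it}=\sum_{j:\,i\in\Nc_j}w_{tj}$. The second observation, with $w_t=\xi_t+\one$ and (ii), gives
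\begin{equation}\label{rad}
 R:=\E\max_i\Big|\sum_t\zeta_tf_{it}\Big|\leqslant240\Delta\rho\epsilon q+2\Delta\sqrt q .
\end{equation}

Apply Fact \ref{sud} to the vectors $(f_{it})_{t\leqslant q}$, and group the positions by the translate that covers them. This yields at most $P$ classes and a decomposition $f_{it}=g_{it}+y_{it}+y'_{it}$. Here $g_{it}$ depends only on $t$ and the class of $i$, and for each $i$
\[
 \sum_t|y_{it}|\leqslant CR,\qquad\sum_t(y_{it}')^2\leqslant CR^2/\log d .
\]
Let $E_t$ be the quantity $E$ of Lemma \ref{far} for $w_t$ and $(g_{it})_i$. The set $\Bc$ is the same for all $t$. Summing that lemma over $t$ and using \eqref{cover} gives $qN/4\leqslant qN/8+\frac5H\sum_tE_t$. With Cauchy--Schwarz,
\[
 \frac{HqN}{40}\leqslant\sum_tE_t\leqslant\sum_{i,t}|y_{it}|+\sqrt{24H\tau q}\,\Big(\sum_{i,t}(y_{it}')^2\Big)^{1/2}\leqslant CRHm\,(1+\chi),
\]
where $\chi=\sqrt{\tau q/(m\log d)}$. Substituting $N=\Delta m$ and \eqref{rad}, we obtain
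\[
 1\leqslant C\big(\rho\epsilon+q^{-1/2}\big)(1+\chi).
\]
The terms $\rho\epsilon\leqslant1/(12\Delta)$, $q^{-1/2}\leqslant\Delta^{-1/2}$ and $q^{-1/2}\chi\leqslant(\log d)^{-1/2}$ tend to zero. For large $d$ we must therefore have $\rho\epsilon\chi\geqslant c$, that is, $q\geqslant cn\log d/(\tau\rho\epsilon^2)$. The claim follows from $n/\tau\geqslant c\kappa/H$ and the bound on $\rho$ in \eqref{params}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $\tau\geqslant d\log d$, then $\kappa^2\log d\leqslant\kappa$. If $d$ is below an absolute constant, then $(\log d)/h\leqslant C\log(1/\delta)$, since $d\geqslant6$. In both cases Proposition \ref{low1} suffices. Otherwise $H^2\leqslant Ch$, and we take the matrix of Proposition \ref{low1} or of Proposition \ref{low2}, whichever gives the larger bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{TLDK17} R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' ICML, 2017.
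\bibitem{SS11} D. A. Spielman and N. Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, 2011.
\bibitem{BSS12} J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, 2012.
\bibitem{CPH23} N. Charalambides, M. Pilanci and A. O. Hero III, ``Gradient coding with iterative block leverage score sampling,'' arXiv:2308.03096.
\bibitem{XYRRM16} P. Xu, J. Yang, F. Roosta-Khorasani, C. R\'e and M. W. Mahoney, ``Sub-sampled Newton methods with non-uniform sampling,'' NIPS, 2016.
\bibitem{OJXE18} U. Oswal, S. Jain, K. S. Xu and B. Eriksson, ``Block CUR: Decomposing matrices using groups of columns,'' arXiv:1703.06065.
\bibitem{BKLM25} A. Basu, P. K. Kothari, Y. P. Liu and R. Meka, ``Sparsifying sums of positive semidefinite matrices,'' arXiv:2508.08169.
\bibitem{NT14} D. Needell and J. A. Tropp, ``Paved with good intentions: Analysis of a randomized block Kaczmarz method,'' arXiv:1208.3805.
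\bibitem{NW16} D. Needell and R. Ward, ``Batched stochastic gradient descent with weighted sampling,'' arXiv:1608.07641.
\bibitem{MSS15} A. W. Marcus, D. A. Spielman and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, 2015.
\bibitem{EJ26} E. Ezeunala and H. Jiang, ``Kadison--Singer in deterministic polynomial time,'' arXiv:2609.17266.
\bibitem{JSS26} A. Jadbabaie, A. Saberi and S. Sra, ``Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time,'' arXiv:2609.23855.
\bibitem{Erc26} E. Ercan, ``Vector balancing in convex order,'' arXiv:2609.38228.
\bibitem{BDGL19} N. Bansal, D. Dadush, S. Garg and S. Lovett, ``The Gram--Schmidt walk: A cure for the Banaszczyk blues,'' \emph{Theory Comput.}, 2019.
\bibitem{HSSZ24} C. Harshaw, F. S\"avje, D. A. Spielman and P. Zhang, ``Balancing covariates in randomized experiments with the Gram--Schmidt walk design,'' \emph{J. Amer. Statist. Assoc.}, 2024.
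\bibitem{DM21} R. Dwivedi and L. Mackey, ``Kernel thinning,'' COLT, 2021.
\bibitem{BJ25} N. Bansal and H. Jiang, ``Quasi-Monte Carlo beyond Hardy--Krause,'' SODA, 2025.
\bibitem{BBvH23} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, 2023.
\bibitem{BJM23} N. Bansal, H. Jiang and R. Meka, ``Resolving matrix Spencer conjecture up to poly-logarithmic rank,'' STOC, 2023.
\bibitem{Ana26} E. Anand, ``Directed singular-value sparsifiers with $O(n\log n/\varepsilon^2)$ arcs,'' arXiv:2611.14342.
\bibitem{BKNPW26} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang, ``Matrix concentration and equivalent operators on Fock spaces,'' arXiv:2610.01982.
\bibitem{RSW98} Y. Rabani, A. Sinclair and R. Wanka, ``Local divergence of Markov chains and the analysis of iterative load-balancing schemes,'' FOCS, 1998.
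\bibitem{MSS18} A. W. Marcus, D. A. Spielman and N. Srivastava, ``Interlacing families IV: Bipartite Ramanujan graphs of all sizes,'' \emph{SIAM J. Comput.}, 2018.
\bibitem{Coh16} M. B. Cohen, ``Ramanujan graphs in polynomial time,'' FOCS, 2016.
\bibitem{Tro12} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{Tro11} J. A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, 2011.
\bibitem{Ver18} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Bou02} O. Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math.}, 2002.
\bibitem{Mon93} S. J. Montgomery-Smith, ``Comparison of sums of independent identically distributed random vectors,'' \emph{Probab. Math. Statist.}, 1993.
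\bibitem{dlPG99} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\end{document}
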